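\documentclass[12pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\mathsf T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Feedback and the Familiarity Premium\\ with Overlapping and Nested Archives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Competing forecasters usually write about the same events, so a consumer learns their perspectives jointly. We ask when better feedback about past outcomes erodes the advantage of a source with a longer archive. Lukyanov and Pototskiy found the exact threshold for two sources reporting on separate dates. In their Gaussian model, with independent states and equal expertise and prior precision, we solve the problem for two sources with any overlap and for any number of sources with nested archives. The advantage has at most one turning point, a maximum. Feedback eventually erodes it if and only if one inequality holds. That inequality involves the two archive lengths, but neither the overlap nor the number of sources. An explicit equation locates the peak. With two sources, more overlap lowers the advantage and weakly postpones the peak. Some restriction on archives is indispensable: with three sources the advantage can fall and then rise, and with more it can turn arbitrarily often. For a covered interior duopoly, we also extend the conditions for harmful partial opening and for voluntary withdrawal of records to every overlap.
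\end{abstract}

\section{Introduction}

A fund manager has read one economist's growth forecasts for five years. A competitor now shows her its forecasts for the last two. The two series concern the same quarters, so she can compare them before she knows what growth turned out to be. If the competitor's numbers are always higher, she learns that it is the more optimistic source. Revised official statistics then help her to judge whether both have been too optimistic. We ask whether such revisions raise or lower the premium that her usual economist can charge, and how the answer depends on who has written about which quarters.

\citet{LP2026a} answer this question when the two archives have no date in common. Let the consumer hold $n$ reports from the familiar source and $m$ from its rival, with $1\leq m<n$. Let $\phi$ be the sources' expertise and $\rho$ the prior precision about each perspective. Their Proposition~3 shows that the familiar source's advantage is monotone or single-peaked in feedback precision, and that it eventually falls exactly when
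\begin{equation}\label{eq:intro}
1+\phi(1+\phi)\rho<(1+\phi)\sqrt{nm}.
\end{equation}
Their proof updates each perspective separately, which shared dates make impossible. Their Appendix~B gives an example in which one shared date changes the sign of the marginal effect of feedback, and it offers no threshold for that case.

Our main result is that single-peakedness and condition \eqref{eq:intro} both survive joint learning in two large classes of archives. In the first, the two archives overlap in any way, and no third source covers a date that belongs to only one of them. This includes every market with two sources. In the second, any number of sources have nested archives, as when each has published regularly since it entered. Within these classes, overlap and the presence of other sources can move the precision at which feedback starts to erode the advantage. They have no bearing on whether it does.

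We then locate the peak by an explicit equation, both for two sources and for nested archives. With two sources, the sign formula for separate dates acquires one correction term, which rises with the number of shared dates. A rival whose reports cover the incumbent's events therefore faces a smaller disadvantage, but needs weakly better feedback before further feedback works in its favor. We also show that the theorem cannot hold for all archives. A single third source covering only the incumbent's dates can turn the peak into a trough, and further sources can produce any number of turning points.

The model keeps the assumptions of \citet{LP2026a} other than the number of sources and the dates of their reports. States are independent, the sources share a level of expertise and a prior precision, and each consumer buys at most one new report. The proof of the main result writes the remaining uncertainty about each perspective as a sum of components that feedback removes at different speeds. In both classes, the familiar source's uncertainty is relatively concentrated in the components removed first.

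The closest work besides that paper is the subsequent manuscript of \citet{LP2026b}, in which the rival chooses how many reports to show. Their equation~(8) restates the threshold for separate dates, and their Proposition~1 uses it to show that better data can make the rival withhold a report. Their Propositions~4 and~5 concern two analysts whose forecasts cover the same dates, and we claim no priority for that case. Our contribution is the treatment of every degree of overlap and of any number of sources, together with the limits of the result. The learning technology is due to \citet{SY2016}; \citet{STB2022} and \citet{LO2026} study related problems of source choice and evidence provision.

Several ingredients come from elsewhere. Joint learning is a two-way regression on a graph of sources and dates, whose connection with the graph Laplacian is studied by \citet{JW2019}. Nested patterns are known to be tractable in missing-data problems \citep{Anderson1957} and as electrical networks \citep{EvW2004}. The passage from one sign change in a sequence to one sign change in a function is a variation-diminishing argument in the sense of \citet{Karlin1968}. Pricing follows \citet{Hotelling1929} and \citet{CR2007}, and the possibility that helping a weak firm lowers surplus goes back to \citet{LO1988}.

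Section~\ref{sec:learning} solves the learning problem and Section~\ref{sec:market} the pricing game. Section~\ref{sec:feedback} contains the main theorem, the thresholds and the counterexamples. Section~\ref{sec:welfare} draws the consequences for archive opening, and Section~\ref{sec:limits} reviews the assumptions. Appendix~\ref{app:proofs} contains the proofs.

\section{Reports and joint source learning}\label{sec:learning}

\subsection{Environment}

There are $J\geq2$ sources. The state at date $t$ is $\theta_t\sim\N(0,1)$. Source $i$ has a permanent perspective $\mu_i$, which consumers initially regard as normal with precision $\rho>0$.\footnote{The symmetric public profiles of \citet{LP2026a}, with precision $\chi$, are included by replacing $\rho$ with $\rho+\chi$.} Its report is
\[
y_{it}=\frac{\mu_i+\phi(\theta_t+\varepsilon_{it})}{1+\phi},
\qquad \varepsilon_{it}\sim\N(0,\phi^{-1}),
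\]
where $\phi>0$ is the common level of expertise.

Before renewal, consumers can read source $i$'s reports for a finite set of dates $T_i$, which we call its archive. The dates are chosen without regard to the reports' contents. Write $n_i=|T_i|$, and let $J_t$ be the number of archives containing $t$. For each date in $\bigcup_iT_i$, consumers also see one outcome signal $o_t$, equal to $\theta_t$ plus normal noise with precision $\delta\in[0,\infty)$. At $\delta=0$ there is no signal. All perspectives, states and noise terms are independent. We use the abbreviations
\begin{equation}\label{eq:notation}
\begin{gathered}
\gamma=1+\phi,\qquad R=\phi\rho,\qquad A=1+\gamma R,\\
\lambda=\frac{1+\delta}{\phi},\qquad
k=\frac{\lambda}{1+\lambda},\qquad
v_i=\frac{1}{R+n_i}.
\end{gathered}
\end{equation}
Both $\lambda$ and $k\in(0,1)$ increase with feedback precision.

\subsection{What a new report is worth}

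Let $\phi V_i$ be the posterior variance of $\mu_i$ given all archives and outcome signals. A consumer who buys a new report from $i$ removes her estimate of the perspective and obtains a signal of the new state with noise variance $(1+V_i)/\phi$. The resulting reduction in her expected squared error is
\begin{equation}\label{eq:value}
b_i=\frac{\phi}{\gamma+V_i}.
\end{equation}

\subsection{Learning several perspectives at once}

Let $\one_i$ be the indicator vector of $T_i$ among all recorded dates, and define
\[
L=\diag(J_t)-\sum_jv_j\one_j\one_j\tr .
\]
This matrix does not depend on feedback.

\begin{lemma}\label{lem:filter}
For any archives, $L$ is positive definite and
\begin{equation}\label{eq:filter}
V_i=v_i+v_i^2\,\one_i\tr(\lambda I+L)^{-1}\one_i .
\end{equation}
Hence there are finitely many constants $\xi_h>0$ and $\alpha_{ih}\geq0$, independent of $\lambda$, such that
\begin{equation}\label{eq:components}
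V_i=v_i+\sum_h\frac{\alpha_{ih}}{\lambda+\xi_h},
\qquad \sum_h\alpha_{ih}=n_iv_i^2 .
\end{equation}
\end{lemma}

The term $v_i$ would remain even if past states were known. The other terms reflect confusion between perspectives and past states. As feedback improves, a component with a small $\xi_h$ shrinks proportionally faster than one with a large $\xi_h$.

For nested archives the matrix can be eliminated altogether.

\begin{proposition}\label{prop:nested}
Suppose $T_1\supseteq\dots\supseteq T_J\neq\varnothing$. Put $v_0=0$, $v_{J+1}=1/R$, $\omega_l=v_{l+1}-v_l$, and
\[
X_i=\sum_{l=0}^{i-1}\frac{\omega_l}{\lambda+l},
\qquad
Y_i=\sum_{l=i}^{J}\frac{\omega_l}{\lambda+l}.
\]
Then
\begin{equation}\label{eq:nested}
V_i=v_i+\frac{X_iY_i}{X_i+Y_i}.
\end{equation}
\end{proposition}

To interpret the formula, order the sources by archive length. The errors that uncertain past states induce in their estimated perspectives form a random walk tied to zero at both ends. The sums $X_i$ and $Y_i$ add the step variances on either side of source $i$.

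\section{Renewal pricing}\label{sec:market}

Each consumer in a unit mass considers one pair of sources, and all pairs are equally common. Within a pair, consumers are spread uniformly over a unit segment with a source at each end. Buying from $i$ at distance $x$ yields $\bar u+b_i-p_i-\tau x$, where $\tau>0$. Buying nothing yields zero. Sources have marginal cost $c$ and set prices $p_i\geq c$ simultaneously, once. Those who set prices have no private information about perspectives. We assume $\bar u\geq c+3\tau/2$ throughout. With two sources this is the Hotelling market of \citet{LP2026a}; with more, it is the spokes model of \citet{CR2007} with every spoke occupied.

\begin{proposition}\label{prop:prices}
Suppose that report values differ by less than $3\tau$ if $J=2$, and by at most $\tau$ if $J\geq3$. Let $\bar b$ be their average. Then
\begin{equation}\label{eq:prices}
p_i=c+\tau+\frac{J}{2J-1}(b_i-\bar b)
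\end{equation}
is an equilibrium. It is the only one in which every consumer obtains positive utility and both sources sell on every segment.
\end{proposition}

We use this covered interior equilibrium. Price differences are a fixed multiple of differences in report value, so the results of the next section also describe renewal premia whenever Proposition~\ref{prop:prices} applies. All values lie in $[\phi R/A,\phi/\gamma)$, an interval of length $\phi/(\gamma A)$. Thus $\tau\geq\phi/(\gamma A)$ is sufficient for every collection of archives and every feedback precision.

\section{Feedback and overlapping archives}\label{sec:feedback}

\subsection{When better feedback erodes familiarity}

Fix a familiar source $F$ with $n$ reports and a rival $U$ with $m<n$. The familiarity advantage is $\Delta=b_F-b_U$. Writing $E_i=-\partial V_i/\partial\lambda$, its response to feedback is
\begin{equation}\label{eq:derivative}
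\Delta_\delta=\frac{E_F}{(\gamma+V_F)^2}-\frac{E_U}{(\gamma+V_U)^2}.
\end{equation}
If $m=0$, then $E_U=0<E_F$ and feedback always raises the advantage. For $m\geq1$, we consider two conditions on the archives.
\begin{itemize}
\item[(C1)] No third archive contains a date that belongs to exactly one of $T_F$ and $T_U$.
\item[(C2)] The archives are nested: of any two, one contains the other.
\end{itemize}
Condition (C1) holds automatically when $J=2$. It leaves the overlap between $F$ and $U$ free, as well as the reports of other sources on all remaining dates. Condition (C2) permits other archives that are longer than $T_F$, shorter than $T_U$, or in between.

\begin{lemma}\label{lem:order}
Suppose $1\leq m<n$ and either \textup{(C1)} or \textup{(C2)} holds.
\begin{enumerate}
\item For every $\lambda>0$, we have $v_F/v_U<V_F/V_U<1$.
\item The representation \eqref{eq:components} can be chosen so that, for every $q\in(v_F/v_U,1)$, some $\xi^*>0$ satisfies
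\begin{equation}\label{eq:order}
(\xi^*-\xi_h)(\alpha_{Fh}-q^2\alpha_{Uh})\geq0
\qquad\text{for all }h.
\end{equation}
\end{enumerate}
\end{lemma}

The second part says that the familiar source has relatively large weights on the components that disappear first. It makes this claim only for ratios $q$ in a particular interval. The first part ensures that the ratio relevant at a turning point lies in that interval.

\begin{theorem}\label{thm:main}
Let the number of sources be arbitrary. Suppose $1\leq m<n$ and either \textup{(C1)} or \textup{(C2)} holds. Write $H=A/\sqrt{nm}$. Then $\Delta>0$ at every feedback precision, and exactly one of the following applies.
\begin{enumerate}
\item If $H\geq1+\phi$, then $\Delta_\delta>0$ for every $\delta\geq0$.
\item If $H<1+\phi$ and $\Delta_\delta>0$ at $\delta=0$, then $\Delta_\delta$ has a unique zero $\delta^*\in(0,\infty)$. It is positive below $\delta^*$ and negative above it.
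\item If $H<1+\phi$ and $\Delta_\delta\leq0$ at $\delta=0$, then $\Delta_\delta<0$ for every $\delta>0$. In this case we set $\delta^*=0$.
\end{enumerate}
In particular, some improvement in feedback lowers the advantage if and only if \eqref{eq:intro} holds.
\end{theorem}

When outcomes are measured almost exactly, other sources add little to what the consumer knows about a past state. The marginal effect of feedback then depends on archive lengths alone, which explains the form of \eqref{eq:intro}. The substance of the theorem is that this limiting comparison restricts the whole path. Once the rival gains more from feedback than the familiar source does, it continues to do so. With nested archives, this holds for every pair of sources whose nonempty archives differ in length.

\begin{remark}\label{rem:loss}
Quadratic loss is not essential to the shape of the advantage. Suppose a report is worth $\mathcal B(V_i)$, where $\mathcal B$ is twice differentiable. Suppose also that $\beta=-1/\mathcal B'$ is positive, strictly increasing and strictly convex, and that $\beta(V)/V^2$ is nonincreasing. Under the hypotheses of Theorem~\ref{thm:main}, the advantage still has at most one stationary point, a maximum. Logarithmic scoring is an example, with $\mathcal B(V)=\frac12\log[(\gamma+V)/(1+V)]$ and $\beta(V)=2(1+V)(\gamma+V)/\phi$.
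\end{remark}

\subsection{Locating the threshold}

For nested archives, substituting \eqref{eq:nested} into \eqref{eq:derivative} gives
\begin{equation}\label{eq:index}
\Delta_\delta=\Theta_F-\Theta_U,
\qquad
\Theta_i=\frac{|X_i'|\,Y_i^2+|Y_i'|\,X_i^2}{[(\gamma+v_i)(X_i+Y_i)+X_iY_i]^2},
\end{equation}
where primes denote derivatives in $\lambda$. Evaluation at $\lambda=1/\phi$ distinguishes the last two cases of the theorem. An interior peak is the unique solution of $\Theta_F=\Theta_U$.

With two sources we can also compare degrees of overlap. Let $s=|T_F\cap T_U|$, let $N=n+m-s$ be the number of distinct dates, and put $\zeta=\gamma k$. Set $\Gamma_0=0$. For $s>0$, define
\begin{align}
Z_s(k)&=\frac{k(2-k)^2(R+nk)(R+mk)}{s^2(1-k)^2}
+\frac{k(2-k)(2R+Nk)}{s},\label{eq:Z}\\
\Gamma_s&=\frac{s(1-k)}{(2-k)^2}\bigl[4\gamma A+N(3-k)\zeta^2\bigr]
+\frac{k^2Z_s'(k)}{Z_s(k)^2}.\label{eq:Gamma}
\end{align}

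\begin{proposition}\label{prop:overlap}
Suppose $J=2$, $1\leq m<n$ and $0\leq s\leq m$. Then
\begin{equation}\label{eq:sign}
\sgn\Delta_\delta=\sgn\bigl(A^2-nm\zeta^2+\Gamma_s\bigr).
\end{equation}
At given $n$, $m$ and $\delta$, the correction $\Gamma_s$ strictly increases with $s$, and the advantage strictly decreases with $s$. If $H<1+\phi$, the peak $\delta_s^*$ is nondecreasing in $s$, with $\delta_{s+1}^*>\delta_s^*$ whenever $\delta_{s+1}^*>0$.
\end{proposition}

At $s=0$, equation \eqref{eq:sign} is the formula in Proposition~3 of \citet{LP2026a}. Shared dates let the consumer use the source she knows as a benchmark for the rival. Feedback is a substitute for that benchmark, so the rival's relative gain from feedback is smaller.

Consider the example in their Appendix~B, with $\phi=1$, $\rho=0.1$, $n=5$ and $m=1$. On separate dates the advantage falls from the outset. With a shared date, $A^2-nm\zeta^2=-3.56$ and $\Gamma_1\simeq5.11$ at $\delta=0$, so it initially rises. Its only peak is at $\delta_1^*\simeq0.46$. This accounts for the opposite signs they compute at $\delta=0$ and $\delta=1$.

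\subsection{Uneven coverage by other sources}

Without (C1) or (C2), inequality \eqref{eq:intro} remains sufficient for feedback to erode the advantage. Its necessity and single-peakedness can both fail.

\begin{proposition}\label{prop:limits}
\leavevmode
\begin{enumerate}
\item For any archives with $1\leq m<n$ and $H\neq1+\phi$, the derivative $\Delta_\delta$ has the sign of $H-(1+\phi)$ for all sufficiently large $\delta$.
\item There is a market with three sources in which $1\leq m<n$, $H>1+\phi$, and the advantage is positive, first falls, and then rises.
\item For every $\phi>0$ and every integer $K\geq1$, there are a prior precision and a finite collection of archives with $1\leq m<n$ for which the advantage is always positive and $\Delta_\delta$ changes sign at least $K$ times.
\end{enumerate}
\end{proposition}

A third source that covers only the familiar source's dates already serves as feedback about those dates. The first outcome signals can then help the rival more, even when very precise signals favor the familiar source.

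\section{Archive opening and renewal surplus}\label{sec:welfare}

\subsection{Partial and complete access}

In this section $J=2$. At the prices \eqref{eq:prices}, the familiar source serves the share $x_F=1/2+\Delta/(6\tau)$. Integrating over consumers, as in Section~5 of \citet{LP2026a}, gives the average reduction in forecast loss, consumer surplus, and total surplus before any cost of access:
\begin{equation}\label{eq:outcomes}
\begin{aligned}
Q&=\frac{b_F+b_U}{2}+\frac{\Delta^2}{6\tau},\\
CS&=\bar u-c-\frac{5\tau}{4}+\frac{b_F+b_U}{2}+\frac{\Delta^2}{36\tau},\\
W&=\bar u-c-\frac{\tau}{4}+\frac{b_F+b_U}{2}+\frac{5\Delta^2}{36\tau}.
\end{aligned}
\end{equation}
Hold $T_F$ and $\delta$ fixed, and enlarge the rival's archive from $m_0$ to $m_1$ dates, where $0\leq m_0<m_1\leq n$. Any of these dates may be shared with $F$. Let $f$ be the increase in $b_F$, let $d=\Delta_0-\Delta_1$, and let $\bar x$ be the average of the initial and final values of $x_F$.

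\begin{proposition}\label{prop:opening}
Suppose $J=2$ and $\Delta_0<3\tau$. Whatever the overlap, $f\geq0$ and $d>0$, so the premium falls. Consumer surplus rises, and
\begin{equation}\label{eq:cutoffs}
Q\text{ falls}\iff\bar x>\frac34+\frac{f}{2d},
\qquad
W\text{ falls}\iff\bar x>\frac45+\frac{3f}{5d}.
\end{equation}
If $m_1=n$, all three outcomes strictly rise.
\end{proposition}

On separate dates $f=0$, and we recover Proposition~6 of \citet{LP2026a}. Their Appendix~B proves the last assertion when every rival date is shared. With overlap, a rival's report can also improve understanding of $F$. The point requiring proof is that this spillover never matches the rival's own gain. It can only raise the market share needed for a partial opening to do harm.

\subsection{Voluntary access}

Following \citet{LP2026b}, suppose that the rival owns $n\geq2$ reports. Before prices are set, and without seeing the contents, it releases the first $m$ in a fixed order at a cost of $\ell>0$ each. We allow any of the reports to concern dates in $T_F$.

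\begin{corollary}\label{cor:voluntary}
Suppose $J=2$ and $2\tau>\phi/(\gamma A)$, and fix any overlap and order of release. For each $\ell$, the feedback precisions at which full release is optimal form an interval, possibly empty. There exist a cost $\ell$ and precisions $\delta_1<\delta_2$ such that full release is optimal at $\delta_1$ but not at $\delta_2$ if and only if
\[
A<(1+\phi)\sqrt{n(n-1)}.
\]
\end{corollary}

This is the upper inequality in condition~(14) of their Proposition~1, which concerns separate dates. The possibility that better data make the rival withdraw a report is therefore unaffected by overlap.

\section{Interpretation and limitations}\label{sec:limits}

The results separate two questions about a forecasting market. Under (C1) or (C2), deciding whether better statistics can erode a premium requires only expertise, prior precision and two record counts. Deciding whether the next improvement will erode it also requires the pattern of shared dates. Two duopolies with identical record counts can respond in opposite directions to the same improvement.

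Conditions (C1) and (C2) are sufficient. Proposition~\ref{prop:limits} shows that they cannot simply be dropped, but we do not characterize every collection of archives for which the theorem holds. In general we identify an interior peak as the unique root of an equation, without a closed form for that root. The comparison across degrees of overlap and the results of Section~\ref{sec:welfare} are proved for two sources. Unequal expertise, serially correlated states, purchases from several sources and forward-looking pricing lie outside the analysis.

\section{Conclusion}

Reports about common events tie together what a consumer learns about different forecasters. For two sources with any overlap, and for any number with nested archives, the effect of feedback nevertheless has a simple form in the Gaussian model. The advantage of a longer archive turns at most once, and the condition for it to decline is the same as on separate dates. Between two sources, shared dates reduce that advantage and weakly delay its decline. More complicated responses can arise when other forecasters cover the two competitors' histories unevenly.

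\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:filter}}

Condition on the outcome signals and write
\[
\frac{(1+\phi)y_{it}-\phi\,\mathbb E[\theta_t\mid o_t]}{\sqrt\phi}
=\frac{\mu_i}{\sqrt\phi}+\eta_t+\sqrt\phi\,\varepsilon_{it},
\qquad
\eta_t=\sqrt\phi\,\bigl(\theta_t-\mathbb E[\theta_t\mid o_t]\bigr).
\]
The three terms are independent and normal, with variances $1/R$, $1/\lambda$ and $1$. This normalized model is defined for every $\lambda>0$, and $V_i$ is the posterior variance of $\mu_i/\sqrt\phi$.

The joint posterior precision matrix of the normalized perspectives and $\eta$ has diagonal entry $R+n_i$ for source $i$ and $\lambda+J_t$ for date $t$. The entries linking $i$ and $t$ equal one if $t\in T_i$. All other entries vanish. Block inversion shows that the marginal posterior precision of $\eta$ is $\lambda I+L$, and gives \eqref{eq:filter}.

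For a nonzero vector $\psi$, the Cauchy--Schwarz inequality gives
\[
\psi\tr L\psi
=\sum_j\Bigl[\sum_{t\in T_j}\psi_t^2-v_j(\one_j\tr\psi)^2\Bigr]
\geq\sum_j(1-n_jv_j)\sum_{t\in T_j}\psi_t^2>0.
\]
Let $\psi^h$ be an orthonormal eigenbasis of $L$, with eigenvalues $\xi_h$. Then \eqref{eq:components} holds with $\alpha_{ih}=(v_i\one_i\tr\psi^h)^2$. \qed

\subsection{Proof of Proposition~\ref{prop:nested}}

Center $\eta$ at its posterior mean. Put $B_i=v_i\one_i\tr\eta$ and $B_0=B_{J+1}=0$. By Lemma~\ref{lem:filter}, $V_i=v_i+\Var(B_i)$, where $\eta$ has density proportional to $\exp(-\Phi/2)$ with
\[
\Phi=\sum_t(\lambda+J_t)\eta_t^2-\sum_{l=1}^J\frac{B_l^2}{v_l}.
\]
Let $T_{J+1}=\varnothing$. The block $T_l\setminus T_{l+1}$ contains $1/v_l-1/v_{l+1}$ dates, each with $J_t=l$. The sum of $\eta$ over it is $B_l/v_l-B_{l+1}/v_{l+1}$. Deviations from block means enter $\Phi$ separately and do not affect the $B_l$, so they can be integrated out. What remains is
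\[
\sum_{l=1}^J(\lambda+l)
\frac{(B_l/v_l-B_{l+1}/v_{l+1})^2}{1/v_l-1/v_{l+1}}
-\sum_{l=1}^J\frac{B_l^2}{v_l}.
\]
For an empty block, $v_l=v_{l+1}$ and $B_l=B_{l+1}$, and fractions with a zero denominator are read as zero. Expanding the squares verifies that
\[
\frac{(B_l/v_l-B_{l+1}/v_{l+1})^2}{1/v_l-1/v_{l+1}}
=\frac{B_l^2}{v_l}-\frac{B_{l+1}^2}{v_{l+1}}
+\frac{(B_{l+1}-B_l)^2}{\omega_l}.
\]
Summation by parts gives
\[
\sum_{l=1}^J(\lambda+l)\Bigl(\frac{B_l^2}{v_l}-\frac{B_{l+1}^2}{v_{l+1}}\Bigr)
=\frac{\lambda B_1^2}{\omega_0}+\sum_{l=1}^J\frac{B_l^2}{v_l}.
\]
The remaining quadratic form is therefore $\sum_{l=0}^J(\lambda+l)(B_{l+1}-B_l)^2/\omega_l$. Thus $(B_l)$ is distributed as a walk from zero with independent centered normal steps of variance $\omega_l/(\lambda+l)$, conditioned to end at zero. It follows that $\Var(B_i)=X_i-X_i^2/(X_i+Y_i)$, which gives \eqref{eq:nested}. \qed

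\subsection{Proof of Proposition~\ref{prop:prices}}

Fix a source $i$ and put $h_j=\tau+b_i-b_j+p_j-c$ for $j\neq i$. At markup $z$, its share of the segment with $j$ is at most $(h_j-z)_+/(2\tau)$. Equality holds if the segment is covered and both sources sell on it. An equilibrium of the stated kind must therefore satisfy
\[
\sum_{j\neq i}(\tau+b_i-b_j+p_j-c)=2(J-1)(p_i-c)
\qquad\text{for all }i.
\]
Averaging over $i$ shows that the mean markup is $\tau$. Substitution then gives \eqref{eq:prices} as the only solution.

Let $\kappa=J/(2J-1)$. At these prices, $i$ serves the fraction $1/2+(1-\kappa)(b_i-b_j)/(2\tau)$ of its segment with $j$. The bounds on report values make all shares and markups positive. The indifferent consumer obtains
\[
\bar u-c-\frac{3\tau}{2}+(1-\kappa)\frac{b_i+b_j}{2}+\kappa\bar b>0.
\]
It remains to exclude large deviations. We have $\min_jh_j\geq\frac12\max_jh_j>0$. For $J=2$ there is just one $h_j$, equal to $2(p_i-c)$. For $J\geq3$, the numbers
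\[
h_j=2\tau+\kappa(b_i-\bar b)+(1-\kappa)(b_i-b_j)
\]
are at least $\tau$ and differ by less than $\tau$. Profit is bounded by a constant multiple of $z\sum_j(h_j-z)_+$, with equality at the candidate. This bound is nonincreasing for $z\geq\frac12\max_jh_j$. Below that point it equals the concave quadratic $z\sum_j(h_j-z)$, which the candidate maximizes. \qed

\subsection{Proof of Lemma~\ref{lem:order}}

\emph{Part 1 under} (C1). Let $s=|T_F\cap T_U|$. First set aside the dates that belong to exactly one of these archives. The remaining records treat $F$ and $U$ symmetrically. After all other variables are integrated out, the $2\times2$ posterior precision matrix of their normalized perspectives has equal diagonal entries. Each entry is the inverse of the variance of one perspective given the other and the records. It is at least $R+sk$, the precision obtained from that source's own $s$ reports alone.

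By (C1), each date set aside supplies an independent observation of one perspective, with precision $k$. Restoring these dates makes the diagonal entries $e+(n-m)k$ for $F$ and $e$ for $U$, for some $e\geq R+mk$. Inverting the matrix gives
\[
1>\frac{V_F}{V_U}=\frac{e}{e+(n-m)k}
\geq\frac{R+mk}{R+nk}>\frac{R+m}{R+n}=\frac{v_F}{v_U}.
\]

\emph{Part 2 under} (C1). Use the representation constructed in the proof of Lemma~\ref{lem:filter}. Let $L\psi=\xi\psi$ and $u_j=v_j\one_j\tr\psi$. The eigenvalue equation reads
\[
(J_t-\xi)\psi_t=\sum_{j:\,t\in T_j}u_j .
\]
For $i\in\{F,U\}$, each of the $n_i-s$ unshared dates of $i$ therefore satisfies $(1-\xi)\psi_t=u_i$. Multiplying $(R+n_i)u_i=\sum_{t\in T_i}\psi_t$ by $1-\xi$ gives
\[
\bigl[R+s-\xi(R+n_i)\bigr]u_i=(1-\xi)\sum_{t\in T_F\cap T_U}\psi_t .
\]
The right side is the same for both sources. The two brackets differ, since $\xi>0$ and $n\neq m$, so they do not both vanish. Hence, for some scalar $C$,
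\[
u_F=C\,[R+s-\xi(R+m)],\qquad u_U=C\,[R+s-\xi(R+n)].
\]
Consequently
\begin{align*}
u_F^2-q^2u_U^2
=C^2&\bigl\{(1-q)(R+s)+\xi[q(R+n)-(R+m)]\bigr\}\\
{}\times{}&\bigl\{(1+q)(R+s)-\xi[R+m+q(R+n)]\bigr\}.
\end{align*}
For $q\in(v_F/v_U,1)$, the first expression in braces is positive. Thus \eqref{eq:order} holds with $\xi^*=(1+q)(R+s)/[R+m+q(R+n)]$.

\emph{Part 1 under} (C2). Discard empty archives, which affect no other source. Order the rest as in Proposition~\ref{prop:nested}, and let $F$ and $U$ have indices $i<j$. Put
\[
X=X_i,\qquad M=X_j-X_i,\qquad Y=Y_j,\qquad S=X+M+Y.
\]
The numerators $\omega_l$ in $X$, $M$ and $Y$ sum to $v_F$, $v_U-v_F$ and $1/R-v_U$, respectively. All three sums are positive. By \eqref{eq:nested},
\[
V_U-V_F=v_U-v_F+\frac{M(Y-X)}{S}.
\]
This is positive, since $|Y-X|<S$ and $M\leq(v_U-v_F)/(\lambda+i)<v_U-v_F$. Next,
\[
\frac{X}{v_F}>\frac{1}{\lambda+i}\geq\frac{M}{v_U-v_F},
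\]
so $X/v_F>(X+M)/v_U$. Therefore
\[
\frac{V_F}{v_F}=1+\frac{X}{v_F}\,\frac{M+Y}{S}
>1+\frac{X+M}{v_U}\,\frac{Y}{S}=\frac{V_U}{v_U}.
\]

\emph{Part 2 under} (C2). Regard these expressions as rational functions of $\lambda$. The poles of $S$ are the points $-l$ with $\omega_l>0$. Between consecutive poles, $S'<0$ and $S$ runs from $+\infty$ to $-\infty$, so there is one simple zero in each gap. Counting degrees shows that there are no other zeros. Write the zeros as $-\xi_h$, with $\xi_h>0$.

For any source $a$, the function $X_aY_a/S$ vanishes at infinity. It is finite at every pole of $S$, because exactly one of $X_a$ and $Y_a$ has a pole there. At a zero of $S$ we have $Y_a=-X_a$, so its residue is $X_a^2/|S'|$. Partial fractions therefore give \eqref{eq:components} with
\[
\alpha_{Fh}=\frac{X^2}{|S'|},\qquad
\alpha_{Uh}=\frac{(X+M)^2}{|S'|}=\frac{Y^2}{|S'|},
\]
evaluated at $\lambda=-\xi_h$. The sums of the weights are as stated in \eqref{eq:components}, since they equal $\lim_{\lambda\to\infty}\lambda(V_a-v_a)$. The difference $\alpha_{Fh}-q^2\alpha_{Uh}$ has the sign of $|X|-q|Y|$. There are three ranges.
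\begin{itemize}
\item If $\xi_h\leq i-1$, then $M>0$ and $Y>0$. Hence $|X|=M+Y>qY$, and the difference is positive.
\item For $i-1<\xi<j$, we have $X(-\xi)<0<Y(-\xi)$. As $\xi$ rises, $|X(-\xi)|$ falls and $Y(-\xi)$ rises. Thus $|X|-q|Y|$ is strictly decreasing on this range.
\item If $\xi_h\geq j$, then $X<0$ and $M<0$, with
\[
|X|\leq\frac{v_F}{\xi_h-i},\qquad |M|\geq\frac{v_U-v_F}{\xi_h-i}.
\]
Hence $|X|/|Y|=|X|/(|X|+|M|)\leq v_F/v_U<q$, and the difference is negative.
\end{itemize}
Every positive difference thus occurs at a smaller $\xi_h$ than every negative difference. Take $\xi^*$ to be the largest $\xi_h$ with a positive difference, or the smallest $\xi_h$ if there is none. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Remark~\ref{rem:loss}}

The inequality $V_F<V_U$ gives $\Delta>0$. Let $G(\lambda)$ denote the right side of \eqref{eq:derivative}, defined for all $\lambda>0$.

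We first show that $G'<0$ at every zero of $G$. Fix a zero and set $q=(\gamma+V_F)/(\gamma+V_U)$ at that point. Then $V_F/V_U<q<1$, so $q\in(v_F/v_U,1)$ by the first part of Lemma~\ref{lem:order}. Take $\xi^*$ from the second part and put $\sigma_h=\alpha_{Fh}-q^2\alpha_{Uh}$. The equation $G=0$ says that
\[
E_F-q^2E_U=\sum_h\frac{\sigma_h}{(\lambda+\xi_h)^2}=0.
\]
Subtracting a multiple of this zero sum and using \eqref{eq:order}, we obtain
\begin{equation}\label{eq:second}
E_F'-q^2E_U'
=-2\sum_h\frac{\sigma_h}{(\lambda+\xi_h)^3}
=-2\sum_h\frac{\sigma_h(\xi^*-\xi_h)}{(\lambda+\xi_h)^3(\lambda+\xi^*)}\leq0.
\end{equation}
Let $\Theta>0$ be the common value of the two terms in \eqref{eq:derivative}. Differentiation gives
\[
G'=\frac{E_F'-q^2E_U'}{(\gamma+V_F)^2}-2\Theta^2(V_U-V_F)<0.
\]
The zeros of $G$ are therefore isolated. Two consecutive zeros cannot both have a negative derivative. Hence $G$ has at most one zero, and if it has one it is positive before it and negative after it.

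We next determine the sign for large $\lambda$. By \eqref{eq:components}, $V_i\to v_i$ and $\lambda^2E_i\to n_iv_i^2$. Since $v_i/(\gamma+v_i)=1/(A+\gamma n_i)$,
\begin{equation}\label{eq:limit}
\lim_{\lambda\to\infty}\lambda^2G(\lambda)
=\frac{n}{(A+\gamma n)^2}-\frac{m}{(A+\gamma m)^2}
=\frac{(n-m)(A^2-nm\gamma^2)}{(A+\gamma n)^2(A+\gamma m)^2}.
\end{equation}
If $H>\gamma$, then $G$ is eventually positive and hence positive everywhere. If $H<\gamma$, it is eventually negative, and the sign of $G(1/\phi)$ distinguishes cases 2 and 3.

Suppose finally that $H=\gamma$. Every larger $\rho$ gives $H>\gamma$, so continuity in $\rho$ implies $G\geq0$ on $(0,\infty)$. A zero would have $G'<0$ and be followed by negative values. Hence $G>0$ in this case too.

For Remark~\ref{rem:loss}, the derivative of the advantage in $\lambda$ is $E_F/\beta(V_F)-E_U/\beta(V_U)$. At a zero, put $q=[\beta(V_F)/\beta(V_U)]^{1/2}$ and let $\Theta$ be the common value of the two terms. The assumptions give $V_F/V_U\leq q<1$, so \eqref{eq:second} holds. The second derivative is
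\[
\frac{E_F'-q^2E_U'}{\beta(V_F)}-\Theta^2\bigl[\beta'(V_U)-\beta'(V_F)\bigr]<0,
\]
and uniqueness follows as above. \qed

\subsection{Proof of Proposition~\ref{prop:overlap}}

Put
\[
g=\frac{1}{\lambda+2}=\frac{1-k}{2-k},\qquad
w=\frac{1}{\lambda+1}-\frac{1}{\lambda+2}=\frac{(1-k)^2}{2-k}.
\]
Eliminating $\eta$ from the joint precision matrix in the proof of Lemma~\ref{lem:filter} leaves
\begin{equation}\label{eq:matrix}
\begin{pmatrix}a&-z\\-z&e\end{pmatrix},
\qquad a=R+nk+sw,\quad e=R+mk+sw,\quad z=sg.
\end{equation}
Since $w^2-g^2=-kw$, the determinant is
\[
D=(R+nk)(R+mk)+sw(2R+Nk).
\]
For $s>0$, the identity $w/g^2=2-k$ gives $kD/z^2=Z_s$. We have $V_F=e/D$, $V_U=a/D$ and $ae=D+z^2$. Hence
\begin{align}
\frac{\phi(n-m)}{\Delta}
&=\frac{\gamma^2D+\gamma(a+e)+1+z^2/D}{k}\notag\\
&=\frac{(A+n\zeta)(A+m\zeta)}{k}
+\gamma s\Bigl(2A\frac{w}{k}+\gamma Nw\Bigr)+\frac{1}{Z_s},\label{eq:inverse}
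\end{align}
where the last term is absent if $s=0$. The derivatives in $k$ are
\[
\Bigl(\frac wk\Bigr)'=-\frac{2(1-k)}{k^2(2-k)^2},
\qquad
w'=-\frac{(1-k)(3-k)}{(2-k)^2}.
\]
Differentiating \eqref{eq:inverse} and multiplying by $-k^2$ gives $A^2-nm\zeta^2+\Gamma_s$. Since $k$ strictly increases with $\delta$, this proves \eqref{eq:sign}.

Now treat $s$ as a real number in $(0,m]$. Both $s$ and $sN=s(n+m-s)$ strictly increase, because $n+m>2s$. So do the middle term of \eqref{eq:inverse} and the first term of \eqref{eq:Gamma}. For the other terms, write $Z=Z_s$ and $\widehat Z=-s\,\partial Z/\partial s$. Both summands of \eqref{eq:Z} have positive derivatives in $k\in(0,1)$, so $Z'>0$. Direct calculation gives
\begin{align*}
\widehat Z-Z&=\frac{k(2-k)^2(R+nk)(R+mk)}{s^2(1-k)^2}+k^2(2-k),\\
2Z-\widehat Z&=\frac{k(2-k)[2R+(n+m-2s)k]}{s}.
\end{align*}
The first expression is positive, and the second has a positive derivative in $k$. Thus $\widehat Z>Z>0$ and $\widehat Z'<2Z'$. It follows that
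\[
s\frac{\partial}{\partial s}\frac1Z=\frac{\widehat Z}{Z^2}>0,
\qquad
s\frac{\partial}{\partial s}\frac{Z'}{Z^2}
=\frac{2Z'\widehat Z-Z\widehat Z'}{Z^3}>0.
\]
All terms due to overlap are positive, which also gives the comparison with $s=0$. Therefore $\Gamma_s$ and $1/\Delta$ strictly increase with $s$.

Let $H<\gamma$. If $\delta_{s+1}^*>0$, the expression in \eqref{eq:sign} vanishes there for overlap $s+1$ and is negative for overlap $s$. Theorem~\ref{thm:main} then gives $\delta_s^*<\delta_{s+1}^*$. If $\delta_{s+1}^*=0$, the expression is negative at every $\delta>0$ for both overlaps, so $\delta_s^*=0$. \qed

\subsection{Proof of Proposition~\ref{prop:limits}}

Part 1 follows from \eqref{eq:limit}, whose derivation uses only Lemma~\ref{lem:filter}.

For part 2, take $\phi=1$ and $\rho=2$. Let $F$ and a third source both report on dates $1$ and $2$, and let $U$ report on date $3$. Then $H=5/\sqrt2>2$ and $\lambda=1+\delta$. The two groups of records are independent. Applying Proposition~\ref{prop:nested} to each gives
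\[
V_F=\frac14+\frac{1}{8(\lambda+1)},\qquad
V_U=\frac{\lambda+1}{3\lambda+2}.
\]
For $\lambda\geq1$ we have $V_F\leq5/16<1/3<V_U$, so $\Delta>0$. By \eqref{eq:derivative},
\[
\Delta_\delta=\frac{8}{(18\lambda+19)^2}-\frac{1}{(7\lambda+5)^2}.
\]
This has the sign of $(14\sqrt2-18)\lambda-(19-10\sqrt2)$, an increasing linear function that is negative at $\lambda=1$.

For part 3, first fix any archives and let $R\to\infty$. Then $Rv_i\to1$, $R^2(v_U-v_F)\to n-m$ and $L\to\diag(J_t)$. The inverse in \eqref{eq:filter} has norm at most $\phi$ for $\lambda\geq1/\phi$, and so converges uniformly on that range. Consequently, uniformly in $\delta\geq0$,
\begin{align}
R^2(V_U-V_F)&\to
\sum_{t\in T_F}\Bigl(1-\frac{1}{\lambda+J_t}\Bigr)
-\sum_{t\in T_U}\Bigl(1-\frac{1}{\lambda+J_t}\Bigr),\label{eq:level}\\
\gamma^2R^2\Delta_\delta&\to
\sum_{t\in T_F}\frac{1}{(\lambda+J_t)^2}
-\sum_{t\in T_U}\frac{1}{(\lambda+J_t)^2}.\label{eq:slope}
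\end{align}
The functions $(\lambda+l)^{-2}$, $l=1,\dots,K+1$, have distinct poles and are linearly independent on $(1/\phi,\infty)$. Hence their evaluation matrix is nonsingular at some points $1/\phi<\lambda_0<\dots<\lambda_K$. Some combination $\sum_lc_l(\lambda+l)^{-2}$ therefore alternates strictly in sign at these points. By rational approximation and scaling, we may take the $c_l$ to be integers.

For each $l$, create $|c_l|$ dates. Assign them to $F$ if $c_l>0$ and to $U$ if $c_l<0$, and let $l-1$ other sources report on each. Both signs occur, so $m\geq1$. The right side of \eqref{eq:slope} is now the chosen combination. Give $F$ a further $2m+2$ dates, each covered by $l^*-1$ sources other than $F$ and $U$. For large $l^*\geq2$, this preserves the signs at $\lambda_0,\dots,\lambda_K$. It also ensures that $n>m$ and that the right side of \eqref{eq:level} is at least $(2m+2)/2-m=1$. Every sufficiently large $\rho$ now has the required properties. \qed

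\subsection{Proof of Proposition~\ref{prop:opening}}

Additional observations cannot raise a Gaussian posterior variance, so $f\geq0$. In \eqref{eq:matrix}, $a-e=(n-m)k$. Thus $\Delta>0$ for $m<n$, and $\Delta=0$ for $m=n$. To prove $d>0$, it is enough to consider one added report with $m+1<n$.

Suppose its date is not in $T_F$. Then $e$ rises by $k$ while $a$ and $z$ stay fixed. Make this change continuously. Throughout, $a>e\geq R+s/(2-k)>z$, and
\[
\frac{1}{V_F}=a-\frac{z^2}{e}>e-\frac{z^2}{a}=\frac{1}{V_U}.
\]
The left side rises at rate $z^2/e^2<1$, and the right side at rate one. By \eqref{eq:value}, report value is strictly increasing and concave in $1/V_i$. Hence $\Delta$ strictly falls. If the date is in $T_F$, the counts move from $(m,s)$ to $(m+1,s+1)$. The move to $(m+1,s)$ lowers $\Delta$ as just shown, and the increase in $s$ lowers it again by Proposition~\ref{prop:overlap}.

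Since $0\leq\Delta_1<\Delta_0<3\tau$, Proposition~\ref{prop:prices} applies at both access levels. Use $\Delta_0+\Delta_1=12\tau(\bar x-1/2)$ in \eqref{eq:outcomes}. The changes in $CS$, $Q$ and $W$ are, respectively,
\[
f+\frac d3(2-\bar x),\qquad
f+2d\Bigl(\frac34-\bar x\Bigr),\qquad
f+\frac{5d}{3}\Bigl(\frac45-\bar x\Bigr).
\]
The first is positive, and the others give \eqref{eq:cutoffs}. If $m_1=n$, the final share is $1/2$, so $\bar x<3/4$ and all three are positive. \qed

\subsection{Proof of Corollary~\ref{cor:voluntary}}

We combine Theorem~\ref{thm:main} with the interval and concavity arguments of \citet[Lemma~2 and Section~3.2]{LP2026b}. Let $\Delta^{(m)}$ be the advantage after $m$ reports are released. Since $0\leq\Delta^{(m)}<\phi/(\gamma A)<2\tau$, the rival's operating profit is $\pi_m=(3\tau-\Delta^{(m)})^2/(18\tau)$, with $\pi_n=\tau/2$. Full release is optimal exactly when
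\[
\ell\leq\Lambda_m(\delta)\equiv\frac{\pi_n-\pi_m}{n-m}
\qquad\text{for every }m<n.
\]
Each $\Lambda_m$ is positive and is a strictly increasing function of $\Delta^{(m)}$. It is therefore monotone or single-peaked in $\delta$, by Theorem~\ref{thm:main} for $m\geq1$ and by \eqref{eq:derivative} for $m=0$. Each inequality defines an interval, and so does their intersection. If $A\geq\gamma\sqrt{n(n-1)}$, every $\Lambda_m$ increases, so full release remains optimal once it is optimal.

Suppose instead that $A<\gamma\sqrt{n(n-1)}$. Put $r(y)=\phi/[\gamma(A+\gamma y)]$. As $\delta\to\infty$, we have $\Delta^{(m)}\to r(m)-r(n)$ for every overlap. The second derivative of $[3\tau+r(n)-r(y)]^2$ in $y$ has the sign of $3r(y)-6\tau-2r(n)$. This is negative for $y\geq0$, since $r(0)<2\tau$. Limiting profit is thus strictly concave in $m$, so $\Lambda_{n-1}$ is the smallest of the $\Lambda_m$ for all large $\delta$. By Theorem~\ref{thm:main}, it is also strictly decreasing for large $\delta$. Choose large $\delta_1<\delta_2$ and $\ell\in(\Lambda_{n-1}(\delta_2),\Lambda_{n-1}(\delta_1))$. \qed

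\end{document}
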